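\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}

\title{On the Supremum of a Family of Stochastic Processes,\\
       One Point at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\renewcommand{\abstractname}{Summary}
\begin{abstract}
  Let $\{X_t^\eps, t\in T\}$ be separable stochastic processes on a bounded
  metric space. Suppose that, as $\eps\downarrow0$, they tend to zero in $L_2$
  at one point and satisfy Kolmogorov's moment condition with a constant that
  tends to zero. Under an entropy condition on $T$, Li, Pillai and Wolpert
  showed that
  \[
    \lim_{\eps\to0}\P\Big(\sup_{t\in T}|X_t^\eps|<\delta\Big)=1
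    \qquad\text{for all }\delta>0 .
  \]
  We give a short proof of their theorem without chaining. Every finite subset
  of $T$ with at least two points has a point that is seldom the maximizer and
  has a close neighbour; we delete that point and repeat. We then discuss the
  sharpness of the argument and recover their application to compensated
  Poisson integrals.
\end{abstract}

\section{Introduction}

Let $(T,d)$ be a metric space of finite diameter $D(T)$, and write $N(T,d,a)$
for the least number of closed balls of radius $a$ that cover $T$. Consider
separable real processes $X^\eps$ on $T$, indexed by $\eps>0$, for which
\[
  \E(X^\eps_{t_0})^2\to0,\qquad
  \E|X_t^\eps-X_s^\eps|^\beta\le B_\eps\,d(s,t)^{1+\alpha},\qquad B_\eps\to0
\]
as $\eps\to0$, where $t_0\in T$ and $\alpha,\beta>0$ are fixed. \citet{LPW}
proved that $\sup_{t\in T}|X^\eps_t|\to0$ in probability when $T$ satisfies
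the entropy condition \eqref{eqn:entropy} below.

Their proof uses chaining, with a union bound and a weight for each scale. The
shortest earlier proof we know is the $L_p$ chaining of \citet{Pisier}; see
\citet[Chapter 11]{LT} or the survey of \citet{KS}. There one links the nets
at consecutive dyadic scales, represents every $X_t-X_{t_0}$ as a sum of
links, bounds the largest link at each scale by the $\ell_p$ norm of all the
links at that scale, and adds up the scales. Stronger conclusions, on H\"older
norms, are obtained by \citet{KU} and, for doubling spaces, by \citet{CW},
again through chaining.

In this article we replace that construction by an induction on the number of
points, each step of which involves a single increment. For $T=[0,1]$ and
$\beta=2$ the whole argument is as follows. Of any $k\ge2$ points, more than
half have probability at most $2/k$ of being the unique maximizer of
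$|X^\eps|$. Two of these lie within $4/k$ of each other. By the
Cauchy--Schwarz inequality, deleting either of the two lowers the expected
maximum by at most
\[
  (2/k)^{1/2}\,\big(B_\eps(4/k)^{1+\alpha}\big)^{1/2}
  =\text{const}\cdot B_\eps^{1/2}\,k^{-1-\alpha/2},
\]
and this is summable in $k$. The general case needs only the pigeonhole
principle and H\"older's inequality. No chains, linking maps or weights are
constructed, and the paths are never approximated along nets.

The ingredients have precedents. Splitting the probability space according to
the location of the maximum is a classical device, used by \citet{Fernique}.
Charging a deleted point only for the chance, of order $1/k$, that it is
extreme is the idea of backwards analysis in computational geometry
\citep{Seidel}. We know of no earlier proof of an entropy bound that combines
them in this way. The proof is our contribution; the estimates it gives can
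also be had by chaining.

Section~\ref{sec:main} states and proves the theorem, and depends on nothing
that follows. Section~\ref{sec:sharp} discusses sharpness, and
Section~\ref{sec:appl} treats the application to Poisson random measures.

\section{Main Result}\label{sec:main}

Fix an integer $n_0$ with $D(T)\le2^{1-n_0}$. For $n\ge n_0$, let $\cA_n$ be a
finite partition of $T$ into nonempty cells of diameter at most $2^{1-n}$, and
let $T_n$ consist of one point from each cell. For $n>n_0$ put
\[
  H_n=\big\{(u,v)\in T_n\times T_{n-1}:\ d(u,v)\le6\cdot2^{-n}\big\}.
\]
This notation is needed to state the hypothesis of \citet{LPW}, whose choice
of $n_0$ and $\cA_n$ is a special case.

Let $(X^\eps_t)_{t\in T}$, $\eps>0$, be real-valued processes. We take them to
be separable in the following weak sense: for each $\eps$ there is a countable
$S\subset T$ such that $\sup_T|X^\eps_t|=\sup_S|X^\eps_t|$ almost surely.

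\begin{thm}[Li, Pillai and Wolpert]\label{thm:main}
Assume the following.
\begin{enumerate}
\item For some $t_0\in T$,
  \begin{equation}\label{eqn:point}
    \lim_{\eps\to0}\E(X^\eps_{t_0})^2=0 .
  \end{equation}
\item For some $\alpha,\beta>0$ and some numbers $B_\eps\ge0$ that tend to
  zero with $\eps$,
  \begin{equation}\label{eqn:incr}
    \E|X^\eps_t-X^\eps_s|^\beta\le B_\eps\,d(s,t)^{1+\alpha},\qquad s,t\in T.
  \end{equation}
\item For some partitions $\cA_n$ as above and some $\gamma<\alpha$,
  \begin{equation}\label{eqn:entropy}
    A\equiv\sum_{n>n_0}|H_n|\,2^{-(1+\gamma)n}<\infty .
  \end{equation}
\end{enumerate}
Then, with $p=\max(\beta,1)$ and a constant $C$ depending only on
$\alpha,\beta,\gamma$ and $A$,
\begin{equation}\label{eqn:bound}
  \E\min\Big(1,\sup_{t\in T}|X^\eps_t|\Big)
  \le\E|X^\eps_{t_0}|+C\,B_\eps^{1/p}.
\end{equation}
In particular,
$\lim_{\eps\to0}\P\big(\sup_{t\in T}|X^\eps_t|<\delta\big)=1$ for every
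$\delta>0$.
\end{thm}

\begin{remark}
  The original statement also takes $T$ complete and the processes centered
  and square integrable, which we do not need. It starts the series
  \eqref{eqn:entropy} at $n=1$, which does not affect convergence.
  Separability is implicit there: the original proof requires each
  $X^\eps_t$ to be a limit of values on $\bigcup_nT_n$, as it is for the
  continuous version. Some such convention is unavoidable, since for $U$
  uniform on $[0,1]$ the process $\mathbf 1_{\{t=U\}}$ satisfies hypotheses
  1--3 and has supremum one.
\end{remark}

\begin{proof}
We use hypothesis 3 only to find close pairs. Put $q=1+\gamma$, which is
positive because $|H_n|\ge1$ and the series converges. Each point of $T_n$ is
within $2^{2-n}$ of a point of $T_{n-1}$, so $|\cA_n|\le|H_n|\le A2^{qn}$ for
$n>n_0$. Given $m\ge2$ points with minimal distance $r>0$, choose $n$ with
$2^{1-n}<r\le2^{2-n}$. Then $n>n_0$ and the points lie in different cells of
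$\cA_n$, so $m\le A(4/r)^q$. That is,
\begin{equation}\label{eqn:pair}
  \text{among any $m\ge2$ points of $T$, two are within distance
  $4(A/m)^{1/q}$.}
\end{equation}

Fix $\eps$ and set $Y_t=\min(1,|X^\eps_t|)$, so that
$|Y_t-Y_s|^p\le|X^\eps_t-X^\eps_s|^\beta$. For finite $F\subset T$ write
$M_F=\max_{t\in F}Y_t$.

Suppose that $t_0\in F$ and $|F|=k\ge2$. The $k$ events
\[
  W_t=\big\{Y_t>M_{F\setminus\{t\}}\big\},\qquad t\in F,
\]
are disjoint, so more than $k/2$ of the points $t\in F$ have $\P(W_t)\le2/k$.
Let $s,t$ be a closest pair among these points, labelled so that $t\ne t_0$.
By \eqref{eqn:pair}, $d(s,t)\le4(2A/k)^{1/q}$. Deleting $t$ changes the
maximum only on $W_t$, and leaves $s$ in the set. Hence
\begin{equation}\label{eqn:delete}
  M_F-M_{F\setminus\{t\}}\le\mathbf 1_{W_t}\,|Y_t-Y_s| .
\end{equation}
H\"older's inequality and \eqref{eqn:incr} now give
\[
  \E M_F-\E M_{F\setminus\{t\}}
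  \le(2/k)^{1-1/p}\big(B_\eps\,d(s,t)^{1+\alpha}\big)^{1/p}
  \le c\,B_\eps^{1/p}\,k^{-1-h},
  \qquad h=\frac{\alpha-\gamma}{pq}>0,
\]
where $c$ depends only on $\alpha,\beta,\gamma$ and $A$. Repeating the
deletion until only $t_0$ is left, we obtain
\[
  \E M_F\le\E Y_{t_0}+c\,B_\eps^{1/p}\sum_{k\ge2}k^{-1-h}.
\]
Let $F$ increase to $S\cup\{t_0\}$ to get \eqref{eqn:bound}. The right side of
\eqref{eqn:bound} tends to zero by hypotheses 1 and 2, and Markov's inequality
gives the last assertion.
\end{proof}

\section{Sharpness of the Argument}\label{sec:sharp}

On $T=[0,1]$ the dyadic partitions have $|H_n|\le5\cdot2^{n-1}$, so
\eqref{eqn:entropy} holds for every $\gamma>0$ and the theorem applies for
every $\alpha>0$. At $\alpha=0$ the cost of a deletion is of order $1/k$,
which is not summable. The conclusion itself then fails on $[0,1]$, as
\citet{LPW} conjectured. The example below is a random translate of the
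logarithm, a familiar function at critical exponents; for the corresponding
question about sample continuity see \citet{HK}.

\begin{prop}
  There are centered, bounded, continuous processes $X^\eps$ on $[0,1]$ that
  satisfy \eqref{eqn:point}, and also \eqref{eqn:incr} with $\beta=2$,
  $\alpha=0$ and $B_\eps\to0$, but have $\sup_t|X^\eps_t|=1$ for every $\eps$.
\end{prop}

\begin{proof}
  Let $U$ be uniform on $[0,1]$, let $\sigma$ be an independent symmetric
  sign, and put
  \[
    X^\eps_t=\sigma\min\big(1,\,-\eps\log|t-U|\big),
  \]
  with $X^\eps_U=\sigma$. The paths are continuous and $\sup_t|X^\eps_t|=1$.
  Moreover $\E(X^\eps_0)^2\le\eps^2\int_0^1\log^2x\,dx=2\eps^2$, and
  \[
    \E(X^\eps_t-X^\eps_s)^2
    \le\eps^2\int_{\mathbb R}\log^2\Big|\frac{t-x}{s-x}\Big|\,dx
    =\eps^2\,|t-s|\int_{\mathbb R}\log^2\Big|1+\frac1y\Big|\,dy .
  \]
  The last integral is finite, since the integrand has only logarithmic
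  singularities and is $O(y^{-2})$ at infinity.
\end{proof}

Deletion is not limited to polynomial covering numbers. It also yields the
entropy integral of \citet{Pisier} as a bound on the expected maximum, though
we make no claim about moduli of continuity.

\begin{prop}
  Let $1\le p<\infty$, and suppose that $\E|X_t-X_s|^p\le d(s,t)^p$ for all
  $s,t\in T$. Then for every finite $F\subset T$ and every $t_0\in F$,
  \[
    \E\max_{t\in F}(X_t-X_{t_0})\le4p\int_0^{D(T)/2}N(T,d,a)^{1/p}\,da .
  \]
\end{prop}

\begin{proof}
  Carry out the same deletions with $Y_t=X_t-X_{t_0}$, and let $r_k$ be the
  distance between the two points chosen when $k$ points remain. By
  \eqref{eqn:delete} and H\"older's inequality, the left side is at most
  \[
    \sum_{k=2}^{|F|}(2/k)^{1-1/p}\,r_k
    =2\int_0^{D(T)/2}\sum_{k:\,r_k>2a}(2/k)^{1-1/p}\,da .
  \]
  Since $r_k$ is the minimal distance among more than $k/2$ points, $r_k>2a$
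  implies $k<2N(T,d,a)$. Finally,
  $\sum_{1\le k<2N}(2/k)^{1-1/p}\le2pN^{1/p}$ by comparison with an integral.
\end{proof}

\section{Application: Compensated Poisson Integrals}\label{sec:appl}

We close with the application that motivated the theorem. Let $\Omega$ be a
Polish space, $\nu$ a $\sigma$-finite measure on $(-1,1)\times\Omega$, and
$\tilde N$ a compensated Poisson random measure with intensity $\nu$. Recall
the isometry $\E(\int f\,d\tilde N)^2=\int f^2\,d\nu$ for $f\in L_2(\nu)$. For
a Borel kernel $K:[0,1]\times\Omega\to\mathbb R$ with
$\int K^2(t,\omega)\,u^2\,d\nu<\infty$ for every $t$, let $X^\eps$ be a
separable version of
\[
  X^\eps_t=\iint_{\{0<|u|<\eps\}\times\Omega}
  K(t,\omega)\,u\,\tilde N(du\,d\omega),\qquad t\in[0,1].
\]
The following is Proposition 1 of \citet{LPW}, with the rate supplied by
\eqref{eqn:bound}.

\begin{prop}
  Suppose that
  $|K(t,\omega)-K(s,\omega)|^2\le L(\omega)\,|t-s|^{1+\alpha}$ for all
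  $s,t,\omega$, where $\alpha>0$ and $L\ge0$ is a Borel function with
  $\int L(\omega)\,u^2\,d\nu<\infty$. Set
  \[
    V_\eps=\int_{\{0<|u|<\eps\}}K^2(0,\omega)\,u^2\,d\nu,\qquad
    B_\eps=\int_{\{0<|u|<\eps\}}L(\omega)\,u^2\,d\nu .
  \]
  Then, for $0<\delta\le1$ and a constant $C$ depending only on $\alpha$,
  \[
    \P\Big(\sup_{t\in[0,1]}|X^\eps_t|\ge\delta\Big)
    \le\frac{V_\eps^{1/2}+C\,B_\eps^{1/2}}{\delta}\longrightarrow0
    \qquad\text{as }\eps\to0 .
  \]
\end{prop}

\begin{proof}
  The isometry gives $\E(X^\eps_0)^2=V_\eps$ and \eqref{eqn:incr} with
  $\beta=2$. Both $V_\eps$ and $B_\eps$ tend to zero by dominated convergence.
  Apply \eqref{eqn:bound} with $t_0=0$, the dyadic partitions and
  $\gamma=\alpha/2$, and then Markov's inequality.
\end{proof}

\end{document}
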